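# Teleport-Free Simulation of Every Local Best-First Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what it costs a mobile robot to carry out a search that was designed for a machine with random access. A *local search* starts at one vertex of a graph and keeps a priority queue of events. Each step removes the event of smallest key, updates the state of its vertex by an arbitrary rule, and schedules new events at that vertex or its neighbors. Examples include breadth-first search, A\*, greedy best-first search, and discrete-event simulations started at one vertex.

We give one deterministic algorithm that lets a robot simulate every local search of $M$ steps, on an unknown undirected graph, with $O(M\log^5 M)$ edge traversals. The robot recognizes visited vertices and has unbounded memory. We also show that some searches require $\Omega(M\sqrt{\log M})$ expected traversals, even of a randomized robot. The worst-case price of walking instead of teleporting is therefore $(\log M)^{\Theta(1)}$.

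The same two bounds hold for the number of messages needed to run a synchronous protocol on an asynchronous network, when there is one initiator and message length is unrestricted. The upper bound needs no preprocessing and does not depend on the size of the network.

## 1 Introduction

A search driven by a priority queue may take consecutive steps at distant vertices. A robot has to walk between them, and this can square the cost. Awerbuch, Betke, Rivest, and Singh [3] showed that for breadth-first search (BFS) most of the walking can be avoided by working slightly out of order. They called their model *teleport-free*. They also remarked that it resembles the asynchronous distributed model.

Their work raises two general questions. Is BFS special, or can every search of this kind be made teleport-free at small cost? And does the resemblance yield a theorem about networks? We answer both.

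In BFS, an edge explored too soon is still a correct piece of the map. We allow each vertex to follow an arbitrary rule, so that the outcome of an event depends on all the events that reached its vertex before it. Work done too soon may then be wrong, and it may generate an unlimited amount of further wrong work. The event that invalidates it may arrive along an edge that the robot has never seen. Nor do the keys offer any protection, since an event may travel arbitrarily far while its key barely changes.

We show that a polylogarithmic overhead nevertheless suffices for all local searches, and that some power of the logarithm is necessary. For single-initiator protocols with long messages, we obtain a synchronizer whose cost depends only on the work of the protocol being simulated.

The algorithm is a counter spread out over the graph. Every piece of work leaves a token. When enough tokens of one level lie close together, they are exchanged for one token of the next level. That token holds up the work near it until nothing more urgent remains within a larger radius. Tokens with large radii are rare, which limits the walking. The main task is to prove that they also limit the wrong work, although the known distances keep shrinking as edges are discovered.

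### Previous work

Awerbuch, Betke, Rivest, and Singh [3] explore a graph piecemeal with $O(E+V^{1+o(1)})$ traversals. Awerbuch and Kobourov [4] made the overhead polylogarithmic, and Duncan, Kobourov, and Kumar [9] made it constant. Bouchard, Dieudonné, Labourel, and Pelc [7] find a treasure at distance $d$ with $O(e(d)\log d)$ traversals, where $e(d)$ counts the edges of the ball of radius $d$. These results concern unweighted distances from the start. For those particular tasks they are sharper than our general bound.

Karp, Saks, and Wigderson [15] studied the travel needed to select the $n$th smallest key of a heap. Borst, Dadush, Huiberts, and Kashaev [6] give a randomized $O(n\log^3 n)$ algorithm. There the graph is a tree, and different branches never interact. Felner, Stern, Ben-Yair, Kraus, and Netanyahu [11] study A\* for a physical agent, mainly through heuristics and experiments.

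Synchronizers were introduced by Awerbuch [2]. Awerbuch and Peleg [5] proposed one with polylogarithmic overhead. Ghaffari and Trygub [13] give a deterministic construction that turns an event-driven protocol with $M$ messages into one with $(M+E)\operatorname{polylog}V$ messages. They note that the earlier polylogarithmic synchronizers also have the term $E$. Their synchronizer uses short messages and nearly preserves running time. Ours does neither, but it has no term $E$.

Speculative simulation with rollback is due to Jefferson [14], and we use his Time Warp mechanism in Section 5. Its performance has been analyzed in stochastic models [8, 10]. We know of no earlier near-linear worst-case bound on the travel or communication needed for arbitrary rules on an unknown graph.

Our analysis borrows the girth argument for greedy spanners [1]. Checking larger neighborhoods less often is in the spirit of [5] and of Gács's hierarchies of sparse sets [12].

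## 2 Model and statement of main results

We use the robot of [3]. The environment is an unknown, connected, undirected graph with a start vertex $s$. It may be infinite, but all degrees are finite. The robot can tell apart the edges at its current vertex, and it recognizes vertices and edges it has visited. Each edge traversal costs one unit. Memory and computation are free. Logarithms are to base 2, and $M\ge 2$ throughout.

### 2.1 Local searches

Every vertex has an initial *state* and a deterministic *rule*. An *event* consists of a vertex, a *key* from a totally ordered set, and arbitrary content. A queue initially holds one event, at $s$.

In each step, the event of smallest key is removed, and the rule of its vertex is applied to the event and the current state of that vertex. The rule returns a new state. It then either halts the search with an output, or adds at most two *children* to the queue. A child is placed at the same vertex or at the far end of a specified incident edge. Its key may be smaller than its parent's. The *run* ends at a halt or when the queue is empty, and $M$ denotes its number of steps.

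We identify an event with its whole line of descent, including the order among siblings. Ties between keys are broken by any fixed order on lines of descent. We may therefore assume that distinct events have distinct keys.

The limit of two children is only a way of counting. More children can be emitted through a chain of auxiliary events of key $-\infty$. For Dijkstra's algorithm, Prim's algorithm, A\*, and greedy best-first search, with arbitrary real weights, $M$ is then proportional to the number of edge scans.

The robot can apply the rule of $v$ only while it stands at $v$. It may try the rule on any state and event, and doing so has no side effects. It *simulates* the search if it stops knowing the entire run.

**Theorem 1** *A deterministic robot that does not know $M$ can simulate every local search of $M$ steps with $O(M\log^5 M)$ edge traversals and $O(M)$ applications of rules.*

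The algorithm is developed in Sections 3 to 5.

**Theorem 2** *For infinitely many $M$, every randomized robot that always reports the correct output needs $\Omega(M\sqrt{\log M})$ expected traversals on some local search of at most $M$ steps. This holds even if the robot learns the complete rule of each vertex it visits.*

The construction, which uses vertices of large degree, is in Section 6.

### 2.2 Piecemeal searching

The simulation is compatible with periodic returns to the start.

**Corollary 3** *Suppose the robot is given a number $\rho$ such that the line of descent of every event generated in the run crosses at most $\rho$ edges. Let $\alpha\ge 1/\rho$. Then the search can be simulated in round trips from $s$ of length at most $(2+\alpha)\rho$, with $O((1+1/\alpha)M\log^5 M)$ traversals in all.*

**Proof:** The robot discards every child that violates the bound. This does not change the run. Our algorithm visits only vertices at which it has placed events, so it always knows a path to $s$ of length at most $\rho$. As in [3], cut its walk into pieces of length $\lfloor\alpha\rho\rfloor$ and join both ends of each piece to $s$. □

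### 2.3 Asynchronous networks

Now regard the graph as a network whose nodes initially know only their own identities, inputs, and incident links. Messages may have any length. A protocol has a *single initiator* if no node other than $s$ acts before it receives a message. In a synchronous protocol, every action after the first is triggered by a message or by a timer set for a later round.

**Corollary 4** *Consider single-initiator protocols with unrestricted message length.*

*(a) Every synchronous protocol has an asynchronous version that computes the same final states with $O(M\log^5 M)$ messages, where $M$ is the number of messages and timers in the synchronous execution.*

*(b) For infinitely many $M$ there is a task that can be solved synchronously with $O(M)$ messages and timers, but for which every always-correct randomized asynchronous protocol sends $\Omega(M\sqrt{\log M})$ expected messages in the worst case.*

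The proof is in the Appendix.

## 3 A scheduling algorithm: Release

We first solve a scheduling problem that involves no states or rules.

A *request* sits at a vertex, and the requests are totally ordered. Initially one request is *pending*, at $s$. The robot may *serve* a pending request at its current vertex. An adversary then creates finitely many new requests, its *children*. Each child is larger than its parent and sits at the same vertex or at a neighbor. The robot crosses the edge to each child and comes back. The edges crossed in this way form the *known graph*, and all distances are measured in it.

When the robot stops, we call a served request $q$ *wasted* if either

- a smaller request was served at the same vertex after $q$, or
- a smaller request is still pending somewhere.

Serving the requests in increasing order wastes nothing but may take quadratic travel. We want little waste and little travel together.

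Let $N\ge4$ be a power of two that bounds the number of services. Put
$$\lambda=2\log N,\qquad b=24\lambda,\qquad K=220\lambda^2b^2,\qquad R_i=Kb^i .$$

The robot keeps *tokens* in its memory. A token has a *level* $i\ge0$ and carries a request, from which it takes its position and its place in the order. A token is *waiting* when it is created. Later it may *rest*, or be *merged* into a token of the next level. Each new request gets a waiting token of level 0.

A waiting token of level $i$ is *free* if no smaller waiting token, of any level, lies within distance $R_i$ of it. The robot calls the following procedure on the token of the initial request.

```
RELEASE(x)       (x is a free token of level i; the robot stands at x)
1  if at least b−1 resting tokens of level i, each smaller than x,
         lie within distance R_i/2 of x
2     then merge x and b−1 of them into a waiting token of level i+1
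           that carries the request of x
3     else let x rest
4  if i = 0 then serve the request of x and create its children's tokens
5  let Y be the tokens that are free now but were not free,
         or did not exist, before line 1
6  for each y in Y do
7     if y is free then relocate to y; RELEASE(y); relocate to x
```

**Theorem 5** *Suppose* Release *is stopped after at most $N$ services.*

*(a) It does not return while a request is pending.*

*(b) It makes $O(N\log^5N)$ traversals, plus at most two for each request created.*

*(c) At most $N/10$ served requests are wasted.*

**Proof of (a) and (b):** Suppose a token is free when the outermost call returns. Consider the last call in which it became free. It belonged to that call's set $Y$ and was free when its turn came. So it was released and stopped waiting, a contradiction. The smallest waiting token is always free, so no token is waiting at the end. This proves (a).

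Let $y\in Y$ have level $j$. If $y$ is new, it is within distance 1 of $x$. Otherwise $y$ became free because $x$ stopped waiting, since distances never increase. In that case $y$ is within $R_j$ of $x$. Thus the two relocations for $y$ cost at most $2R_j$. At most $N/b^j$ tokens of level $j$ are released, and there are at most $\lambda$ levels. The relocations cost at most $2\lambda KN=O(N\log^5N)$ in all. □

## 4 Bounding the wasted work

We now prove Theorem 5(c). Call an execution of lines 1–4 a *release*, and number the releases $1,\dots,T$, where $T\le2N$. "At time $t$" means just before release $t$, and time $T+1$ is the end. Write $d_t$ for distance at time $t$, and $r(x)$ for the time at which token $x$ is released.

The only *member* of a level-0 token is its request. The members of a higher token are those of the tokens merged into it. A token of level $i$ has $b^i$ members, none larger than the token. From its creation on, they lie within distance $\sum_{j<i}R_j/2\le R_i/b$ of it.

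A token $x$ is *open* at time $t$ if $r(x)<t$ and $x$ has not been merged into a token released before time $t$. The times at which $x$ is open form an interval beginning at $r(x)+1$. At every time, each served request is a member of exactly one open token.

We say $x$ is *spoiled* if, at a time when it is open, a request smaller than $x$ is served at the vertex of one of its members.

**Lemma 1** *Every wasted request is a member of a token that is spoiled or is open at the end, and whose level $i$ satisfies $R_i<2N$.*

**Proof:** Let $q$ be wasted. Consider the time at which a smaller request is served at its vertex, or else the end. The open token $x$ that contains $q$ at that time is spoiled or is open at the end. Also, a request smaller than $x$ is pending at that time.

Every request has at most $N$ proper ancestors, so the known graph has diameter at most $2N$. If $R_i\ge2N$, then no request smaller than $x$ was pending at time $r(x)$. Children are larger than their parents, so none could be pending later. □

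Fix a level $i$ with $R_i<2N$, and put $R=R_i$ and $\ell=R/b$. Then $\ell\le N$ and $3\ell\lambda=R/8$.

The served requests form a tree under the parent relation. Choose the residue modulo $\ell$ that occurs least often as a depth in this tree. Call the root and the served requests at those depths *anchors*. Their number $A$ satisfies $A\le N$ and
$$A\le N/\ell+1\le 2N/\ell .$$
For a served request $q$, let $a(q)$ be its nearest ancestor that is an anchor, possibly $q$ itself. It is fewer than $\ell$ generations above $q$. So it is within distance $\ell$ of $q$ as soon as $q$ exists. The anchor $a(x)$ of a released token is that of its request.

**Lemma 2** *Let $u$ be a vertex, $m$ a time, and $X$ a set of level-$i$ tokens that are all open at some common time. Suppose that for each $x\in X$ we have $r(x)\ge m$, the anchor $a(x)$ exists at time $m$, and $d_m(a(x),u)\le R/8$. Then $|X|\le b$.*

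**Proof:** Each $x\in X$ is within $R/8+\ell\le R/4$ of $u$ from time $r(x)$ on. We also have the following.

(∗) *At every time in $[m,r(x)]$, some waiting token no larger than $x$ lies within $R/4$ of $u$.*

Indeed, if the request of $x$ is unserved, take the token of the first unserved request on the line of descent from $a(x)$ to it. If it has been served, then one of the tokens of levels $1,\dots,i$ that carry it is waiting.

Suppose $x_1,\dots,x_{b+1}\in X$ are released in this order. For $j<k$, the token $x_j$ is free at time $r(x_j)$, so (∗) applied to $x_k$ gives $x_j\le x_k$. Distinct tokens of one level carry distinct requests. Hence $x_1<\dots<x_{b+1}$.

Some $x_j$ with $j\le b$ is merged no later than in release $r(x_b)$. For if $x_1,\dots,x_{b-1}$ are all still resting at that time, then $x_b$ passes the test of line 1 and is merged itself.

Let $y$ be the level-$i$ token whose release merges $x_j$, and let $y^+$ be the resulting token. At time $r(y)$, which lies in $[m,r(x_b)]$, the token $y$ is free and within $3R/4$ of $u$. Applying (∗) to $x_{b+1}$ gives $y<x_{b+1}$.

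The tokens of $X$ are open at a common time, so $x_j$ is open at time $r(x_{b+1})$. Thus $y^+$ is still waiting then. It is smaller than $x_{b+1}$ and within $R$ of it. So $x_{b+1}$ is not free when it is released, a contradiction. □

**Lemma 3** *At most $10\lambda bA$ tokens of level $i$ are spoiled.*

**Proof:** We sort the spoiled tokens into at most $10\lambda A$ classes and apply Lemma 2 to each class.

*A sparse graph on the anchors.* For a spoiled token $x$, let $k(x)$ be the first time at which it is spoiled, and let $g(x)$ be the request served then. Start with the empty graph $H$ on the anchors, and go through the spoiled tokens in order of $k(x)$. If the current $H$-distance between $a(x)$ and $a(g(x))$ exceeds $\lambda$, join them by an edge *dated* $k(x)$. Let $H_t$ consist of the edges dated at most $t$.

Every cycle of $H$ has more than $\lambda$ edges. If $H$ had more than $2A$ edges, it would have a subgraph of minimum degree at least 3. In that subgraph, the non-backtracking walks of length $\lambda/2=\log N$ from one vertex would end at more than $N$ distinct anchors. So $H$ has at most $2A$ edges.

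Both ends of an edge dated $t$ exist at time $t$. They are within $d_t$-distance $3\ell$ of each other, by way of $x$ and the vertex of $g(x)$. Consequently:

(∗∗) *If an anchor exists at time $t$, then every anchor within $H_t$-distance $\lambda$ of it exists at time $t$ and is within $d_t$-distance $R/8$ of it.*

Call a pair $(t,u)$ a *mark* if the anchor $u$ is an end of an edge dated $t$, or if $t$ is the first time at which $u$ exists. There are at most $5A$ marks. We attach two marks to each spoiled token $x$.

*A mark after the release.* In $H_{k(x)}$ there is a path of length at most $\lambda$ from $a(x)$ to $a(g(x))$. Suppose it lies in $H_{r(x)}$. Then by (∗∗), at time $r(x)$ the anchor $a(g(x))$ exists and is within $R/8$ of $a(x)$. Since $g(x)$ is then unserved, some request on the line of descent from $a(g(x))$ to $g(x)$ is pending. That request is smaller than $x$ and within $2\ell+R/8\le R$ of $x$. This is impossible, because $x$ is free.

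So the path has a first edge dated after $r(x)$. Its date $\tau$ and its nearer end $u$ form a mark. We have $r(x)<\tau\le k(x)$, and $u$ is within $H_{r(x)}$-distance $\lambda$ of $a(x)$.

*A mark before the release.* Consider the marks $(t,w)$ such that $t\le r(x)$ and $w$ is within $H_t$-distance $\lambda$ of $a(x)$. The creation of $a(x)$ gives one. Choose one, $(\sigma,u')$, whose time is latest. Then $a(x)$ exists at time $\sigma$.

Every path of length at most $\lambda$ from $a(x)$ in $H_{r(x)}$ already lies in $H_\sigma$, since its latest edge supplies one of the marks considered. By (∗∗),
$$d_\sigma(a(x),u)\le R/8\qquad\text{and}\qquad d_\sigma(a(x),u')\le R/8 .$$

*The classes.* We have $\sigma\le r(x)<\tau$, and $x$ is open throughout $(r(x),\tau]$. Let $2^\nu$ be the largest power of two with a multiple in $[\sigma,\tau]$. That multiple $m$ is unique. It is therefore determined by $\nu$ and $\tau$, and also by $\nu$ and $\sigma$. There are at most $\log T+1\le\lambda$ values of $\nu$.

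- If $m\le r(x)$, classify $x$ by $(\tau,u)$ and $\nu$. The tokens of one class share $m$ and are all open at time $\tau$. Lemma 2 applies with the vertex of $u$ and the time $m$.
- If $m>r(x)$, classify $x$ by $(\sigma,u')$ and $\nu$. The tokens of one class share $m$ and are all open at time $m$. Lemma 2 applies with the vertex of $u'$ and the time $\sigma$.

Each case has at most $5\lambda A$ classes, and each class has at most $b$ tokens. □

**Proof of Theorem 5(c):** At most $b$ level-$i$ tokens with a given anchor are open at the end. This is Lemma 2, applied with that anchor's vertex and the first time at which the anchor exists. Together with Lemma 3, at most $11\lambda bA$ level-$i$ tokens are spoiled or open at the end. Since $\ell=Kb^{i-1}$, their members number at most
$$11\lambda b\cdot\frac{2N}{Kb^{i-1}}\cdot b^i=\frac{22\lambda b^2N}{K}=\frac{N}{10\lambda}.$$
Summing over at most $\lambda$ levels and using Lemma 1 gives the bound. □

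## 5 Simulating a search

The scheduler needs children to be larger than their parents, which keys need not be. We therefore give each event a *stamp*. The stamp of the initial event is the list containing only its key. The stamp of a child $e$ consists of those entries of its parent's stamp that exceed the key of $e$, followed by the key of $e$. Stamps are decreasing lists. We compare them lexicographically, with a proper prefix counting as smaller.

**Lemma 4** *A child has a larger stamp than its parent. At each step of the run, the queued event of smallest key is also the one of smallest stamp.*

The proof is in the Appendix.

We now use Time Warp [14], with Release deciding what to do next. Each application of a rule makes a fresh *copy* of each child event, and we begin with one copy of the initial event. Copies are ordered by stamp, with ties broken by order of creation. A copy is *alive* until it is marked *dead*.

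For each vertex the robot keeps a *log*. This is a stack of copies in increasing order, each stored with the state and the child copies that it produced.

There are two kinds of request, both located at the vertex of a copy $c$. The request Do$(c)$ has *rank* $c$. The request Cancel$(c)$ has as its rank the parent copy of $c$. Requests are ordered by rank, with ties broken by order of creation. The initial request is Do of the initial copy.

```
SERVE(q)         (q has rank p and sits at v)
1  while the top entry c of the log of v satisfies c > p do
2     pop c; issue Do(c); issue Cancel(c') for each stored child c' of c
3  if q = Cancel(c) then mark c dead
4  if q = Do(c) and c is alive then
5     apply the rule of v to c and the state on top of the log
           (the initial state, if the log is empty)
6     push c with the result; issue Do(c') for each new child copy c'
```

Every request issued is larger than $q$ and sits at $v$ or a neighbor of $v$. So Theorem 5 applies.

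Let $\theta$ be the smallest rank of a pending request, or $\infty$ if there is none. Call a log entry *final* if it is smaller than $\theta$.

**Lemma 5** *Listed in increasing order, up to the first that halts, the final entries and their results form an initial segment of the run. If one of them halts, or if no request is pending, they form the whole run.*

**Proof:** Serve preserves two invariants.

1. A dead copy is in no log. A live copy is either in a log or has exactly one pending Do, and not both.
2. A stored child of a current log entry is alive, and no Cancel has been issued for it. Every other copy, except the initial one, is dead or has a pending Cancel.

Suppose the first $j$ final entries reproduce the first $j$ steps, and none of them halts. Let $Q$ consist of their stored children that are not among these $j$ entries. For $j=0$, let $Q$ consist of the initial copy. Then $Q$ is a copy of the queue after $j$ steps.

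Let $c$ be the next final entry. It is alive. It has no pending Cancel, because that request would have rank below $\theta$. By invariant 2, $c$ is the initial copy or a stored child of a smaller log entry. Hence $c\in Q$.

A smaller element of $Q$ would be alive and have no pending Do. By invariant 1 it would be a final entry, contrary to the choice of $c$. So by Lemma 4, $c$ is a copy of the next event of the run.

The entries beneath $c$ in its log are exactly the earlier final entries at its vertex. They have not changed since $c$ was pushed. So $c$ was processed in the correct state, which completes the induction.

If no request is pending, every element of $Q$ is in a log and is final. The induction then continues until the run ends. □

The complete algorithm is the following.

```
SIMULATE(s)
1  for N = 4, 8, 16, ... do
2     relocate to s and start afresh
3     run RELEASE with parameter N for at most N services, using SERVE
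4     if a final entry halts, or no request is pending,
         then report the run and stop
```

**Proof of Theorem 1:** The reported run is correct by Lemma 5. Each push issues at most two requests, and each pop at most three. So an iteration issues $O(N)$ requests, and by Theorem 5(b) it costs $O(N\log^5N)$ traversals.

Consider an iteration that fails. By Theorem 5(a) it performs $N$ services. Let $W\le N/10$ be the number of wasted requests.

Every push is made by a different Do. If the entry is later popped, or if it remains and exceeds $\theta$, that Do is wasted. At most one remaining entry equals $\theta$, and by Lemma 5 at most $M$ are final. So there are at most $W$ pops and at most $M+1+W$ pushes. Counting the requests issued gives
$$N\le 1+2(M+1+W)+3W\le 2M+3+N/2 .$$
Thus $N\le4M+6$. The algorithm therefore stops with $N=O(M)$, and summing over the iterations gives both bounds. □

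## 6 A lower bound

We construct a search in which most of the scheduled work is cancelled. The robot must either do much of that work anyway or make a long trip to learn which part is needed.

Fix an integer $f\ge2$, and let $n=2f^2\cdot16^{f^2}$.

**The graph.** It contains a line of vertices $1,\dots,n$, each joined to $s$ by an edge called a *link*. The link of vertex 1 is public. To hide the others, attach $D=4fn^2$ leaves to $s$ and to each line vertex. At each of these vertices, number the hidden links and the leaf edges in random order. A leaf is labelled only by its neighbor and the number of its edge.

There are $f^2$ *phases*, divided into $f$ consecutive *groups* of $f$ phases each. Phase $j$ has $c_j=f\cdot16^j$ *sites*, namely the multiples of $n/c_j$ on the line. For each phase $j$ and each of its sites, attach to that site a separate path of length $n/(fc_j)$, called a *ray*.

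**The secrets.** In each group $g$, independently choose a uniformly random *real* phase $p_g$ and a uniformly random ray of that phase. The tip of this ray is *treasure* $g$. Put $p_0=0$ and $p_{f+1}=f^2+1$.

For $1\le g\le f+1$, *secret* $g$ is a string of fixed length that names $p_g$ and the links of all sites of phases before $p_g$. Secret $f+1$ also contains a random output bit. Secret 1 is stored at $s$. For $g>1$, secret $g$ is split into $g-1$ random shares whose exclusive-or is the secret. One share is stored at each of the treasures $1,\dots,g-1$. Each treasure also names the link of its own site.

**The search.** It begins with a sweep along the line that leaves an *alarm* for phase $j$ at every site of phase $j$. This alarm has key $jL$, where $L$ is a large constant multiple of $n$. The initial event has key 0. Every other event has key one more than its parent.

Unless it has been cancelled, an alarm sends an event to the tip of its ray. A treasure answers by sending its shares back along the ray and across the link to $s$. On learning secret $g$, the vertex $s$ uses the links to cancel every alarm of the phases strictly between $p_{g-1}$ and $p_g$. After doing this for secret $f+1$, it outputs the bit.

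Only the $f$ real phases use their rays, at a cost of $O(n/f)$ events each. Also $\sum_jc_j\le n$. So the search has $\Theta(n)$ steps, and $f=\Theta(\sqrt{\log n})$. A robot that is always correct must visit every treasure, since each holds a share of the output bit. Theorem 2 therefore follows from the next lemma, which is proved in the Appendix.

**Lemma 6** *Every robot has probability at most $3/4$ of visiting all the treasures within $fn/192$ traversals.*

## 7 Open problems

The worst-case overhead for local searches lies between $\sqrt{\log M}$ and $\log^5M$, up to constant factors. We do not know the correct exponent, or whether randomization changes it.

Our robot remembers the whole known graph, so the synchronizer of Corollary 4 sends long messages. It also works sequentially. Can $M\operatorname{polylog}M$ messages be achieved, still without preprocessing, if messages must be short? Can the running time of the protocol be preserved as well?

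## Appendix

**Proof of Lemma 4:** A child's stamp either extends its parent's, or replaces a final segment of it by a key larger than every entry of that segment. In both cases it is larger.

Let $S$ be the stamp of the event processed last. We claim that every queued event $e$ has as its stamp the entries of $S$ above the key of $e$, followed by that key. This is true by definition for the children just created.

Assume the claim, and let $e$ and $e'$ be queued, with $e$ having the smaller key. Both stamps begin with the entries of $S$ above the key of $e'$. The stamp of $e'$ continues with the key of $e'$, while that of $e$ continues with something smaller. So $e$ has the smaller stamp. Moreover, the stamp of $e$ has the same entries above the key of $e'$ as $S$ has. So the claim still holds for $e'$ after the event of smallest key is processed. □

**Proof of Lemma 6:** A link is *revealed* if it is public, or is named by a visited treasure or by a secret whose shares have all been collected. Consider an idealized game in which an unrevealed link behaves like a leaf edge. An incomplete set of shares is uniformly random. So we may assume that secret $g$ is simply announced once treasures $1,\dots,g-1$ have been visited.

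In this game, given what the robot has seen, each move takes an unrevealed link with probability at most $n/D$. Hence the real and idealized games agree for the first $fn$ moves, except with probability at most $1/4$. It suffices to bound the probability of success in the idealized game by $1/2$.

*Stage $g$* is the period, possibly empty, in which secret $g$ is known and treasure $g$ has not been visited. The *cost* of group $g$ is the number of moves, up to the first visit to treasure $g$, that lie on rays of group $g$ or belong to stage $g$. Call $g$ *cheap* if its treasure is visited at cost at most $n/48$.

We show that $g$ is cheap with probability at most $1/4$. Fix the robot's coins and every random choice except the position of treasure $g$.

*Before stage $g$.* Until it finds the treasure, the robot follows a walk that does not depend on its position. A ray of phase $j$ in group $g$ holds the treasure with probability $1/(fc_j)$, which is its length divided by $n$. So the treasure is found cheaply in this period with probability at most $1/48$.

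*During stage $g$.* Condition on $p_g=j$. Until it finds the treasure, the robot follows the walk that it would follow if $p_g=j$ were announced and treasure $g$ were absent. We count the sites of phase $j$ whose rays this walk can reach in the first $n/48$ moves of the stage.

The *zone* of a site consists of the line vertices less than $n/(2c_j)$ from it along the line, with their rays and leaves. The zones are disjoint. At most $c_j/16+f$ of them contain a link revealed by the end of these moves, and the robot may begin the stage in one more. To reach the site of any other zone, it must make $n/(2c_j)$ moves that end in that zone. So the number of sites is at most
$$c_j/16+(f+1)+c_j/24\le\left(\tfrac1{16}+\tfrac18+\tfrac1{24}\right)c_j=\tfrac{11}{48}\,c_j .$$
The treasure is uniform among the $c_j$ rays, so this period contributes probability at most $11/48$.

Thus $g$ is cheap with probability at most $1/4$. By Markov's inequality, the probability that at least $f/2$ groups are cheap is at most $1/2$.

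Each move counts toward the cost of at most two groups. If all treasures are visited within $fn/192$ moves, the costs sum to at most $fn/96$, and so at least $f/2$ groups are cheap. □

**Proof of Corollary 4:** (a) Represent each message or timer due in round $t$ by an event of key $(t,0)$. This event records itself in the state of its vertex and creates an event of key $(t,1)$ there. The first event of key $(t,1)$ at a vertex carries out that node's round $t$, and the others do nothing. The result is a local search of $O(M)$ steps with the same final states as the protocol.

The network runs the robot of Theorem 1 as a single message that carries the robot's memory. Only one message is ever in transit, so delays do not matter. A last tour of the known graph, which has $O(M)$ edges, delivers the final states.

(b) In the search of Section 6, keys are integers and each child has a larger key than its parent. Processing the events of key $t$ in round $t$ gives a synchronous protocol. Every alarm outside the real phases is cancelled, so this protocol uses $O(n)$ messages and timers. The task is for $s$ to output the bit.

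A robot can simulate any single-initiator asynchronous protocol with two traversals per message, as follows. For each message that the current node sends, the robot crosses that edge and delivers the oldest undelivered message in that direction. It handles the recipient's new messages recursively and then returns. This is a legal asynchronous execution, even for first-in first-out links. Lemma 6 now shows that the protocol sends $\Omega(fn)$ expected messages. □

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9, 1993.

[2] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32, 1985.

[3] B. Awerbuch, M. Betke, R. L. Rivest, and M. Singh. Piecemeal graph exploration by a mobile robot. *Information and Computation*, 152, 1999. Preliminary version in COLT 1995.

[4] B. Awerbuch and S. G. Kobourov. Polylogarithmic-overhead piecemeal graph exploration. In *COLT*, 1998.

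[5] B. Awerbuch and D. Peleg. Network synchronization with polylogarithmic overhead. In *FOCS*, 1990.

[6] S. Borst, D. Dadush, S. Huiberts, and D. Kashaev. A nearly optimal randomized algorithm for explorable heap selection. arXiv:2210.05982.

[7] S. Bouchard, Y. Dieudonné, A. Labourel, and A. Pelc. Almost-optimal deterministic treasure hunt in arbitrary graphs. arXiv:2010.14916.

[8] P. M. Dickens, D. M. Nicol, P. F. Reynolds, Jr., and J. M. Duva. Analysis of bounded Time Warp and comparison with YAWNS. *ACM Transactions on Modeling and Computer Simulation*, 6, 1996.

[9] C. A. Duncan, S. G. Kobourov, and V. S. A. Kumar. Optimal constrained graph exploration. *ACM Transactions on Algorithms*, 2, 2006.

[10] R. E. Felderman and L. Kleinrock. Bounds and approximations for self-initiating distributed simulation without lookahead. *ACM Transactions on Modeling and Computer Simulation*, 1, 1991.

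[11] A. Felner, R. Stern, A. Ben-Yair, S. Kraus, and N. Netanyahu. PHA\*: Finding the shortest path with A\* in an unknown physical environment. *Journal of Artificial Intelligence Research*, 21, 2004.

[12] P. Gács. Reliable computation with cellular automata. *Journal of Computer and System Sciences*, 32, 1986.

[13] M. Ghaffari and A. Trygub. A near-optimal deterministic distributed synchronizer. arXiv:2305.06452.

[14] D. R. Jefferson. Virtual time. *ACM Transactions on Programming Languages and Systems*, 7, 1985.

[15] R. M. Karp, M. Saks, and A. Wigderson. On a search problem related to branch-and-bound procedures. In *FOCS*, 1986.
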